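# The Identifiable Window Is Attainable: Monotonicity and Unbiased Estimation for Many Variance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive plug-and-play reconstruction fits a noise level and a step size to a Gaussian model of the residual. Duba-Sullivan, Reid, Bouman, and Buzzard confine this fit to an identifiable window $\mathcal W_\tau$, on which every normalized Cramér–Rao bound is at most $\tau^2$. They prove that the two bounds are monotone, so that the window is an interval of ratios. However, their theorem concerns lower bounds only, and it does not show that any estimator is accurate on the window. We first extend the theorem to any number $d$ of positive semidefinite covariance components, which need not commute. For commuting components, we then use monotonicity to construct one exactly unbiased estimator whose covariance is at most $1+C\tau^2$ times the inverse Fisher information at every point of $\mathcal W_\tau$, provided that $\tau\log d\le c$. The constants are absolute, so the guarantee is uniform over spectra and image sizes and allows exponentially many parameters. The order $\tau^2$ is optimal even for two parameters, and biased estimators cannot substantially enlarge the window.

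## I. Introduction

Plug-and-play (PnP) algorithms combine a measurement model with an image denoiser [1], and their output depends on a noise level $\sigma$ and a step size $\gamma$. The AdaptivePnP method of Duba-Sullivan et al. [2] estimates both from the residual. It searches only an identifiable window, defined by requiring both normalized Cramér–Rao bounds to be small. The main theorem of [2] states that these bounds are monotone in $\gamma/\sigma$ and gives their limits. It leaves open what the window looks like with more parameters, and whether the accuracy that defines the window can be achieved on it.

Classical variance-component methods address the second question one point at a time. Rao's minimum variance quadratic estimator attains the Cramér–Rao bound when its weights are computed from the true parameter [3]. A single quadratic estimator is optimal everywhere only under a special algebraic condition on the components [4]. Estimated weights and likelihood methods remove the need to know the parameter, but their classical guarantees are asymptotic, with a fixed number of components [5]–[7].

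Finite-sample methods come closer. Dicker and Erdogdu [8] prove concentration and normal approximation for maximum likelihood with two components, but their constants deteriorate with the extreme eigenvalues and the signal-to-noise ratio. Ekvall and Bottai [9] allow many components and obtain bounds that are uniform in the parameter. However, those bounds concern the score at the true parameter, and so do not control the risk of an estimator.

In this paper, we determine the structure of the window for any number of components and show that its accuracy is attainable. The two results are linked, because monotonicity lets an estimator start from a crude overestimate and descend toward the true parameter without leaving the window.

Our main contributions are:

- A monotonicity theorem for any number of possibly noncommuting components, which contains Theorem A.2 of [2];
- An exactly unbiased estimator for commuting components that is within a factor $1+C\tau^2$ of the Cramér–Rao matrix on the entire window, for up to $e^{c/\tau}$ parameters; and
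- Lower bounds showing that the order $\tau^2$ is optimal and that the window also limits biased estimators.

## II. Virtual Model With Many Components

We observe one vector $Z\in\mathbb R^M$ with

$$Z\sim\mathcal N(0,\Sigma_\theta),\qquad \Sigma_\theta=\sum_{k=1}^d\theta_kK_k,\qquad\theta\in\Theta=(0,\infty)^d.\tag{1}$$

Here $d\ge2$, and the $K_k$ are known, linearly independent, positive semidefinite matrices whose sum is positive definite. The model of [2] is the case $K_1=I$, $K_2=AA^{\mathsf T}$, $\theta=(\sigma^2,\gamma^2)$, where $A$ is the forward operator. Further components can describe colored noise, or give each band $B_k$ of a filter bank its own step size through $K_k=AB_kB_k^{\mathsf T}A^{\mathsf T}$.

The Fisher information is $\mathcal I(\theta)_{jk}=\frac12\operatorname{Tr}(\Sigma_\theta^{-1}K_j\Sigma_\theta^{-1}K_k)$, and it is positive definite by linear independence. Let

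$$\phi_k(\theta)=\sqrt{[\mathcal I(\theta)^{-1}]_{kk}},\qquad V_k(\theta)=\phi_k(\theta)^2/\theta_k^2 .$$

The identifiable window of [2] is then

$$\mathcal W_\tau=\{\theta\in\Theta:V_k(\theta)\le\tau^2\text{ for all }k\}=\{\theta\in\Theta:\phi(\theta)\le\tau\theta\}.\tag{2}$$

Inequalities, products, quotients, and logarithms of vectors are taken entrywise, as are the minimum $\wedge$, the maximum $\vee$, and the positive part $(\cdot)_+$. The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The normalized root mean squared error (NRMSE) of $\hat\theta_k$ is $[\mathbb E_\theta(\hat\theta_k/\theta_k-1)^2]^{1/2}$.

## III. Attaining the Identifiable Window

This section describes the results and the estimator. Formal statements and proofs are in the Appendix.

### A. Shape of the Window

Theorem A.2 shows that each $V_k$ is nonincreasing in $\theta_k$ and nondecreasing in every other parameter. It also shows that $\mathcal W_\tau$ is a cone, is closed under $\wedge$, and has the box property

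$$\eta\in\mathcal W_\tau\ \text{ and }\ \phi(\eta)/\tau\le\zeta\le\eta\quad\Longrightarrow\quad\zeta\in\mathcal W_\tau.\tag{3}$$

Corollary A.3 identifies the tolerance at which the window becomes nonempty.

For $d\ge3$, the window need not be convex. Take four groups of $N$ independent coordinates with variances $\theta_2$, $\theta_3$, $\theta_1+\theta_2$, and $\theta_1+\theta_3$. Unbiased estimates formed from the group mean squares show that $(1,1,t)$ and $(1,t,1)$ lie in $\mathcal W_\tau$ for $\tau^2=10/N$ and every $t>0$. At their arithmetic or geometric mean, however, $V_1\to\infty$ as $t\to\infty$ by Theorem A.2(ii). Property (3) takes the place of convexity in our construction.

### B. Definition of the Estimator

Now suppose that the $K_k$ commute. This holds in the model of [2] for every $A$. It also holds for the filter-bank models above in circular deblurring and super-resolution, where all components are circulant. In a common eigenbasis, the rotated residual $\tilde Z$ has independent entries with variances

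$$s(\theta)=L\theta,\qquad L=(\lambda_{ik})\in[0,\infty)^{M\times d},$$

where column $k$ of $L$ lists the eigenvalues of $K_k$. For $\eta\in\Theta$ and $X\in\mathbb R^M$, define the weighted least squares estimate

$$T(\eta;X)=\arg\min_{v\in\mathbb R^d}\left\|\frac{X-s(v)}{s(\eta)}\right\|^2.\tag{4}$$

The oracle $T(\theta;\tilde Z^2)$ is Rao's estimator. Estimating its weights from the same data would in general introduce bias, so we first divide the residual into independent parts.

Call $X$ a *fold of shape $\alpha$* if $X=s(\theta)\chi$, where the $\chi_i$ are independent gamma variables with shape $\alpha$, mean $1$, and hence variance $1/\alpha$. Thus $\tilde Z^2$ is a fold of shape $1/2$. To split a fold of shape $\alpha=\sum_j\alpha_j$, draw an independent vector $(D_{ij})_j\sim\operatorname{Dirichlet}((\alpha_j)_j)$ for each $i$ and set

$$X^j_i=(\alpha/\alpha_j)D_{ij}X_i .$$

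By the gamma–Dirichlet identity, the $X^j$ are independent folds of shapes $\alpha_j$. This operation is known as data thinning [10], and it does not use $\theta$.

Algorithm 1 computes weights from half of the data. It inflates a rough pilot estimate and then lowers it, using a fresh fold at each step. Algorithm 2 applies the weights from each half to the other half, following the sample-splitting idea of Schick [11]. Repeatedly shrinking an upper bound on a covariance also appears in the recursive preconditioning of Kamath et al. [12]. Here the floor $\phi(\eta)/(2\tau)$ is what keeps every iterate identifiable.

> **Algorithm 1:** $\operatorname{Weights}(X,\tau)$
>
> **Input:** a fold $X$ of shape $1/4$ and a tolerance $\tau$. Let $n=\lfloor1/(256\tau)\rfloor$.
>
> 1. Split $X$ into $U^1,U^2,U^3$ of shape $1/16$ and $X^1,\dots,X^{2n}$ of shape $1/(32n)$.
> 2. Compute a pilot $\bar\theta\in\mathcal W_{2\tau}$ from $U^1,U^2$ by Lemma A.5, and set $\eta\gets2^n\bar\theta$.
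> 3. For $t=1,\dots,2n$, set
> $$\eta\gets\eta\wedge\Big[\big(T(\eta;X^t)_++\eta/4\big)\vee\frac{\phi(\eta)}{2\tau}\Big].$$
> 4. Return $T(\eta;U^3)$, clipped entrywise to $[\eta/3,\eta]$.

> **Algorithm 2:** $\operatorname{Estimate}(\tilde Z,\tau)$
>
> 1. Split $\tilde Z^2$ into $X^{\rm I},X^{\rm II}$ of shape $1/4$.
> 2. Set $\eta^{\rm I}\gets\operatorname{Weights}(X^{\rm I},\tau)$ and $\eta^{\rm II}\gets\operatorname{Weights}(X^{\rm II},\tau)$, with independent randomization.
> 3. Return $\hat\theta=\frac12\big[T(\eta^{\rm I};X^{\rm II})+T(\eta^{\rm II};X^{\rm I})\big]$.

### C. Accuracy on the Window

Suppose that $\mathcal W_\tau$ is nonempty and $\tau\log d\le c$. Theorem A.7 shows that $\hat\theta$ is unbiased on all of $\Theta$ and that

$$\boxed{\ \mathcal I(\theta)^{-1}\preceq\operatorname{Cov}_\theta(\hat\theta)\preceq(1+C\tau^2)\,\mathcal I(\theta)^{-1}\quad\text{for every }\theta\in\mathcal W_\tau.\ }\tag{5}$$

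Let $\mathcal A_\tau$ be the set of parameters at which every coordinate of $\hat\theta$ has NRMSE at most $\tau$. The Cramér–Rao inequality gives the outer inclusion below, which motivates the window in [2], and (5) gives the inner one:

$$\mathcal W_{\tau/\sqrt{1+C\tau^2}}\subseteq\mathcal A_\tau\subseteq\mathcal W_\tau .$$

Theorem A.8 shows that the order $\tau^2$ in (5) cannot be improved. It also shows that every estimator, biased or not, has NRMSE at least $(1-7\tau^{2/3})\tau$ somewhere near any point outside the window.

### D. Implementation

Lemma A.5 supplies two pilots. The first uses order statistics and applies when $\tau\log M\le c$. With this pilot and $\theta\in\mathcal W_\tau$, Algorithm 2 needs $O(1/\tau+d\log M)$ evaluations of $T$ and $\phi$ on average, each costing $O(Md^2)$ operations. The second pilot removes all dependence on $M$, but we claim no efficient implementation for it. With either pilot, averaging over the Dirichlet draws gives a nonrandomized unbiased estimator that still satisfies (5).

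## IV. Conclusion

We extended the monotonicity theorem for the identifiable window to any number of covariance components. For commuting components, we showed that one unbiased estimator attains the Cramér–Rao matrix throughout the window, up to a relative excess of optimal order $\tau^2$.

These results concern the Gaussian model of the residual and make no claim about the convergence of PnP iterations. Our constants are not optimized, and the proof does not cover the value $\tau=0.05$ used in the experiments of [2]. We do not know whether (5) holds without commutativity or without the restriction on $d$.

## Appendix: Derivations for the Window and the Estimator

We begin with the general model (1). The first lemma quantifies the familiar fact that adding independent noise cannot increase Fisher information. We write $\Sigma_v=\sum_kv_kK_k$ for any $v\in\mathbb R^d$.

**Lemma A.1 (Sensitivity of the Bounds).** *Let $\Sigma=\Sigma_\theta$, $v=\mathcal I(\theta)^{-1}e_k$, and $Q_k=\frac12\Sigma^{-1}\Sigma_v\Sigma^{-1}$. Then*

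$$\omega_{kj}:=\frac{\partial\log\phi_k}{\partial\log\theta_j}=\frac{\theta_j\operatorname{Tr}(K_jQ_k\Sigma Q_k)}{\operatorname{Tr}(\Sigma Q_k\Sigma Q_k)} .$$

*These numbers are nonnegative and sum to one over $j$, and $\omega_{kj}=0$ exactly when $K_jQ_k=0$. In particular, $\phi$ is order preserving and $\phi(a\theta)=a\phi(\theta)$ for $a>0$.*

*Proof.* We have $\phi_k^2=v^{\mathsf T}\mathcal Iv=2\operatorname{Tr}(\Sigma Q_k\Sigma Q_k)$. Differentiating the inverse matrices gives

$$\partial_j\phi_k^2=-v^{\mathsf T}(\partial_j\mathcal I)v=\operatorname{Tr}(\Sigma^{-1}K_j\Sigma^{-1}\Sigma_v\Sigma^{-1}\Sigma_v)=4\operatorname{Tr}(K_jQ_k\Sigma Q_k).$$

This proves the formula. The remaining claims follow from $\operatorname{Tr}(K_jQ_k\Sigma Q_k)=\|K_j^{1/2}Q_k\Sigma^{1/2}\|_F^2$ and $\sum_j\theta_jK_j=\Sigma$. ∎

**Theorem A.2 (Monotonicity for Any Number of Components).** *The functions $V_k$ are smooth and scale invariant, and the following hold.*

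1. *(i) $V_k$ is nonincreasing in $\theta_k$ and nondecreasing in $\theta_j$ for $j\ne k$. If $K_j\succ0$, both monotonicities are strict.*
2. *(ii) Fix the other parameters and let $M_k=\dim\ker\sum_{j\ne k}K_j$. As $\theta_k\to0$, $V_k\to2/M_k$, where $2/0=\infty$. As $\theta_k\to\infty$, $V_k\to[\mathcal I(e_k)^{-1}]_{kk}$ if $K_k\succ0$. If instead the compressions of the other $K_j$ to $\ker K_k$ are linearly independent, then $V_k\to2/\operatorname{rank}K_k$.*
3. *(iii) $\mathcal W_\tau$ is a relatively closed cone, is closed under $\wedge$, and satisfies (3). It is contractible whenever it is nonempty.*

*Proof.* By Lemma A.1, the derivative of $\log V_k$ with respect to $\log\theta_j$ is $2\omega_{kj}$ for $j\ne k$. With respect to $\log\theta_k$, it is $-2\sum_{j\ne k}\omega_{kj}$. Since $Q_k\ne0$, this proves (i).

For (ii), let $P_j=\theta_j\Sigma^{-1/2}K_j\Sigma^{-1/2}$, so that $\sum_jP_j=I$. By the Schur complement formula, $2/V_k$ is the squared Frobenius distance from $P_k$ to the span of the other $P_j$. Diagonalize $K_k$ and $K=\sum_{j\ne k}\theta_jK_j$ by one congruence, with diagonal entries $a_i$ and $b_i$. The eigenvalues of $P_k$ are $\theta_ka_i/(\theta_ka_i+b_i)$. Exactly $M_k$ of them equal one, and the other $P_j$ vanish on that eigenspace. Hence

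$$M_k\le2/V_k\le\|P_k\|_F^2\to M_k\qquad(\theta_k\to0).$$

Now let $\theta_k\to\infty$. If $K_k\succ0$, the limit follows from scale invariance and continuity at $e_k$. In the other case, we have $\|P_k\|_F^2\to\operatorname{rank}K_k$ and, for $j\ne k$,

$$0\le\operatorname{Tr}(P_kP_j)\le\operatorname{Tr}(P_k(I-P_k))\to0 .$$

Let the columns of $N$ be a basis of $\ker K_k$. Then $\Sigma^{-1}\succeq N(N^{\mathsf T}KN)^{-1}N^{\mathsf T}$, and the right side does not depend on $\theta_k$. By the independence assumption, the Gram matrix of $(P_j)_{j\ne k}$ is therefore bounded below by a fixed positive definite matrix. Thus the projection of $P_k$ on their span tends to zero, which proves (ii).

For (iii), the window is a relatively closed cone by continuity and scale invariance. If $\eta,\zeta\in\mathcal W_\tau$, then $\phi(\eta\wedge\zeta)\le\phi(\eta)\wedge\phi(\zeta)\le\tau(\eta\wedge\zeta)$. Under the hypotheses of (3), $\phi(\zeta)\le\phi(\eta)\le\tau\zeta$. Finally, for fixed $\zeta\in\mathcal W_\tau$, the maps $\eta\mapsto(\eta/(1-t))\wedge(\zeta/t)$ with $0\le t\le1$ contract the window to $\zeta$. ∎

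To recover Theorem A.2 of [2], take $K_1=I$ and $K_2=\operatorname{diag}(\lambda_i)$. Part (ii) gives its four limits, and part (iii) shows that the admissible ratios form an interval. Part (i) gives the monotonicity of both bounds, strictly for $V_2$. Moreover, $\omega_{12}=0$ requires $\lambda_i(v_1+v_2\lambda_i)=0$ for all $i$ with $v\neq0$, so $V_1$ is strictly monotone when there are two distinct nonzero eigenvalues.

**Corollary A.3 (Critical Tolerance).** *Let $\phi^n$ be the $n$th iterate of $\phi$, and let $\tau_\star=\lim_n\|\phi^n(\mathbf 1)\|_\infty^{1/n}$. The window is nonempty for $\tau>\tau_\star$ and empty for $\tau<\tau_\star$. All $d$ bounds are equal at some point if and only if the ratios between the coordinates of $\phi^n(\mathbf 1)$ stay bounded. Their common value is then $\tau_\star^2$.*

*Proof.* We use two facts about an order-preserving homogeneous map $f$ of $(0,\infty)^d$ into itself [13, Proposition 1 and Theorem 3]. First, the limit $\lim_n\|f^n(\mathbf 1)\|_\infty^{1/n}$ exists and equals $\inf\{\tau:f(x)\le\tau x\text{ for some }x\}$. Second, $f$ has a positive eigenvector exactly when one, and hence every, orbit has bounded coordinate ratios; its eigenvalue is then this limit. Both facts apply to $\phi$ by Lemma A.1, and the result follows from (2). ∎

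From here through Theorem A.7, the components commute. We write $s=s(\theta)$ for the true variances.

**Lemma A.4 (Weighted Least Squares).** *Fix $b\in\mathbb R^d$ and let $q(\eta)=s(\mathcal I(\eta)^{-1}b)/(2s(\eta)^2)$. Then $q$ is bounded on $\Theta$, and for all $v\in\mathbb R^d$,*

$$b^{\mathsf T}T(\eta;X)=\langle q(\eta),X\rangle,\quad\langle q(\eta),s(v)\rangle=b^{\mathsf T}v,\quad2\|q(\eta)s(\eta)\|^2=b^{\mathsf T}\mathcal I(\eta)^{-1}b.\tag{6}$$

*If $\eta\in\mathcal W_\tau$, then*

$$\left\|\frac{s(v)}{s(\eta)}\right\|_\infty\le\left\|\frac v\eta\right\|_\infty\le\frac\tau{\sqrt2}\left\|\frac{s(v)}{s(\eta)}\right\|.\tag{7}$$

*For any $\eta\in\Theta$, let $f=q(\eta)s$, $g=q(\theta)s$, and $r=s(\eta)/s$. Then $\langle f-g,g\rangle=0$ and*

$$\|f-g\|\le\min\left\{\frac{\|(r^2-1)g\|}{\min_ir_i^2},\ \frac{\max_ir_i}{\min_ir_i}\|g\|\right\}.\tag{8}$$

*Proof.* The normal equations for (4), together with $2v^{\mathsf T}\mathcal I(\eta)v=\|s(v)/s(\eta)\|^2$, give (6). By Cramer's rule and the Cauchy–Binet formula, $T(\eta;X)$ is a convex combination of the vectors $L_S^{-1}X_S$, where $S$ ranges over the sets of $d$ independent rows [14]. Hence $q$ is bounded.

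Each $s_i(v)/s_i(\eta)$ is a convex combination of the numbers $v_k/\eta_k$. Also $|v_k|\le\phi_k(\eta)(v^{\mathsf T}\mathcal I(\eta)v)^{1/2}$ by the Cauchy–Schwarz inequality. This proves (7).

By (6), $f-g$ is orthogonal to the space $\{s(v)/s:v\in\mathbb R^d\}$, which contains both $g$ and $r^2f$. Therefore

$$\|r(f-g)\|^2=-\langle rg,r(f-g)\rangle=\langle(1-r^2)g,f-g\rangle .$$

Applying the Cauchy–Schwarz inequality to each expression gives (8). ∎

Next we construct the pilots. We measure their error by

$$\kappa(\eta)=\max_k\max\{\eta_k/\theta_k,\ \theta_k/\eta_k\}.$$

The second construction uses estimation over a net, as in Le Cam [15], and the barycentric spanners of Awerbuch and Kleinberg [16].

**Lemma A.5 (Pilot Estimates).** *Suppose that $\tau\le c$ and $\mathcal W_\tau\ne\emptyset$. Given independent folds $U^1,U^2$ of shape $1/16$, there are two estimators $\bar\theta$, each with values in $\mathcal W_{2\tau}$, that for every $\theta\in\mathcal W_\tau$ satisfy, respectively,*

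$$\text{(a)}\ \ \mathbb E\,\kappa(\bar\theta)^{16}\le M^C,\qquad\qquad\text{(b)}\ \ \mathbb E\,\kappa(\bar\theta)^{16}\le d^C .$$

*Proof.* A gamma variable $\chi$ with shape $1/16$ and mean one satisfies $\mathbb P(\chi<u)\le Cu^{1/16}$. Together with Markov's inequality, this gives $\mathbb P(|\log\chi|>x)\le Ce^{-x/16}$.

**(a)** Let $m=272$, and let $\tilde\theta_k$ be the $m$th smallest of the numbers $U^1_i/\lambda_{ik}$ with $\lambda_{ik}>0$. These numbers equal $\theta_k\chi_i/x_{ik}$, where $x_{ik}=\theta_k\lambda_{ik}/s_i\le1$. For $\theta\in\mathcal W_\tau$,

$$\sum_ix_{ik}^2=2\theta_k^2\mathcal I(\theta)_{kk}\ge2/\tau^2\ge m+1 .$$

So at least $m$ indices have $x_{ik}\ge M^{-1/2}$. In particular, $\tilde\theta_k$ is well defined whenever the window is nonempty, and

$$\tilde\theta_k/\theta_k\le\sqrt M\max_i\chi_i,\qquad\mathbb P(\tilde\theta_k/\theta_k<u)\le(CMu^{1/16})^m=(CM)^mu^{17}.$$

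Since $2\le d\le M$, it follows that $\mathbb E\kappa(\tilde\theta)^{16}\le M^C$.

Starting from $\tilde\theta$, repeat $\eta\gets\eta\vee(\phi(\eta)/\tau)$ until $\eta\in\mathcal W_{2\tau}$, and call the result $\bar\theta$. By Lemma A.1, this update preserves every bound $\eta\le a\zeta$ with $\zeta\in\mathcal W_\tau$. No coordinate decreases, and each update at least doubles some coordinate. Thus the loop always terminates. When $\theta\in\mathcal W_\tau$, it uses at most $2d\log_2\kappa(\tilde\theta)$ updates and $\kappa(\bar\theta)\le\kappa(\tilde\theta)$. This proves (a) and, by Jensen's inequality, the operation count in Section III-D.

**(b)** We proceed in four steps.

*Step 1: Counting a net.* Let $\delta(\eta,\zeta)=\|\log s(\eta)-\log s(\zeta)\|$, and fix a maximal $1$-separated set $\mathcal S\subset\Theta$ for this metric. We claim that, for $t\ge1$,

$$\#\{\zeta\in\mathcal S:\delta(\zeta,\theta)\le t\}\le(C(t+d))^{2d}.\tag{9}$$

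Let $\mu_k=\max_i\lambda_{ik}/s_i$. Every point counted in (9) satisfies $e^{-t}s\le s(\zeta)\le e^ts$, and so $\mu_k\zeta_k\le e^t$. Classify these points by the $d$ integers $\lfloor\log_2(1+de^t\mu_k\zeta_k)\rfloor$. There are at most $(C(t+d))^d$ classes. If $\zeta$ and $\zeta'$ share a class, then $\zeta_k\le2\zeta'_k+e^{-t}/(d\mu_k)$, so

$$s(\zeta)\le2s(\zeta')+e^{-t}s\le3s(\zeta').$$

Fix $\zeta'$. As $\zeta$ ranges over its class, the vectors $s(\zeta)/s(\zeta')$ lie in $[1/3,3]^M$ and in a linear space of dimension $d$. The derivative of the logarithm on $[1/3,3]$ lies between $1/3$ and $3$, so their mutual distances lie between $1/3$ and $6t$. Comparing volumes bounds their number by $(1+36t)^d$, which proves (9).

*Step 2: A first fit.* Let $\tilde\theta$ minimize $\|\log U^1-(\mathbb E\log\chi)\mathbf 1-\log s(\zeta)\|$ over $\zeta\in\mathcal S$, with ties broken in a fixed order. The minimum exists by (9). Put $\Delta=\delta(\tilde\theta,\theta)$.

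The errors $\varepsilon_i=\log\chi_i-\mathbb E\log\chi$ are independent and satisfy $\mathbb Ee^{u\varepsilon_i}\le e^{Cu^2}$ for $|u|\le1/32$. Hence $\mathbb P(\langle\varepsilon,w\rangle\ge x)\le Ce^{-x/32}$ for every unit vector $w$. Choose $\zeta^0\in\mathcal S$ with $\delta(\zeta^0,\theta)\le1$. Suppose that $\zeta\ne\zeta^0$ fits at least as well as $\zeta^0$, and let $v=\log s(\zeta)-\log s(\zeta^0)$. Expanding the squares gives

$$\langle\varepsilon,v/\|v\|\rangle\ge\|v\|/2-1\ge\delta(\zeta,\theta)/2-3/2 .$$

We sum the probabilities of these events over shells of unit width, using (9). For $D=Cd^2$ with $C$ large, this yields

$$\mathbb P(\Delta>t)\le\sum_{j>t}(C(j+d))^{2d}e^{-j/64}\le e^{-t/128}\qquad(t\ge D).\tag{10}$$

*Step 3: Locating the unreliable coordinates.* Let $a_i$ be row $i$ of $L$ divided by $s_i(\tilde\theta)$, so that

$$h_i:=s_i/s_i(\tilde\theta)-1=a_i(\theta-\tilde\theta).$$

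Among these rows, choose a basis of their span that has maximal volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat on the remaining rows, for a total of $\lceil16dD^2\rceil$ rounds or until no rows remain. The set $J$ of removed indices depends only on $U^1$, and $|J|\le Cd^6$.

Suppose that $\Delta\le D$ and that some row remains. One of the removed bases has $\sum_j\log^2(1+h_j)\le1/(16d)$, and therefore $\sum_j|h_j|\le1/2$. Expanding the remaining rows in this basis gives $|h_i|\le1/2$ for $i\notin J$. Thus

$$\Delta\le D\quad\Longrightarrow\quad|\log s_i-\log s_i(\tilde\theta)|\le1\ \text{ for all }i\notin J.\tag{11}$$

*Step 4: A trimmed fit.* Set $Y_i=U^2_i$ for $i\in J$ and $Y_i=s_i(\tilde\theta)$ otherwise. Let $v(\eta)=\log s(\eta)-\log Y$, and now take $m=(49\cdot128)^2$. Define $\Psi(\eta)$ as the larger of $\log(1+\|v(\eta)\|)$ and the $2m$th largest of the numbers $|v_i(\eta)|$. The latter exists for small $\tau$, since part (a) shows that $M\ge2/\tau^2$.

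If $\Psi(\theta)>x\ge1$, one of three events occurs.

- At least $m$ indices in $J$ have $|v_i(\theta)|>x$. Since $J$ is independent of $U^2$, this has probability at most $(Cd^6e^{-x/16})^m$.
- At least $m$ indices outside $J$ have $|v_i(\theta)|>x$. By (11), this forces $\Delta>\max\{D,\sqrt m\,x\}$. By (10), its probability is at most $e^{-49x}$.
- We have $1+\|v(\theta)\|>e^x$. Since $\|v(\theta)\|\le\Delta+\sum_{i\in J}|\log(U_i^2/s_i)|$, Markov's inequality for the 49th moment bounds this probability by $d^Ce^{-49x}$.

Consequently $\mathbb Ee^{48\Psi(\theta)}\le d^C$.

Let $\bar\theta$ be the first point of a fixed dense sequence in $\mathcal W_\tau$ at which $\Psi\le\inf_{\mathcal W_\tau}\Psi+1$. Put $\psi=\Psi(\theta)+1$ and $\ell=\log s(\bar\theta)-\log s$. Then $\|\ell\|\le2e^\psi$, and $|\ell_i|\le2\psi$ outside a set of at most $4m$ indices.

Consider $w=e^\ell-1=s(\bar\theta-\theta)/s$. On the exceptional indices we use (7), and elsewhere we use $|w_i|\le|\ell_i|e^{|\ell_i|}$. This gives

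$$\|w\|^2\le2m\tau^2\|w\|^2+4e^{6\psi}.$$

For $\tau^2\le1/(4m)$ we obtain $\|w\|\le2\sqrt2\,e^{3\psi}$, and (7) then gives $\bar\theta\le2e^{3\psi}\theta$. Since $\bar\theta\in\mathcal W_\tau$, the same argument applies with $\theta$ and $\bar\theta$ exchanged. Hence $\kappa(\bar\theta)\le2e^{3\psi}$, which proves (b). ∎

The next lemma uses monotonicity to reduce the polynomial error of the pilot to a constant factor.

**Lemma A.6 (Descent Inside the Window).** *Let $\tau\le1/256$ and $\theta\in\mathcal W_\tau$, and condition on a pilot with $\kappa(\bar\theta)\le2^n$. With probability at least $1-4nde^{-16n}$, step 3 of Algorithm 1 ends with $\theta\le\eta\le3\theta$.*

*Proof.* Write $\eta'$ for the update of $\eta$. If $\eta\in\mathcal W_{2\tau}$, then $\phi(\eta)/(2\tau)\le\eta'\le\eta$. By (3), every iterate therefore lies in $\mathcal W_{2\tau}$, whatever the data.

Suppose that the current iterate satisfies $\theta\le\eta\le a\theta$, and condition on the past. The next fold $X=s\chi$ has shape $\alpha=1/(32n)$. Taking $b=e_k$ in Lemma A.4 gives

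$$\frac{T_k(\eta;X)-\theta_k}{\eta_k}=\langle w,\chi-\mathbf 1\rangle,\qquad w=\frac{q(\eta)s}{\eta_k}.$$

The entries of $w$ are no larger in absolute value than those of $q(\eta)s(\eta)/\eta_k$, which has the form $s(v)/s(\eta)$. Applying (6) and (7) with tolerance $2\tau$ yields

$$\|w\|^2\le2\tau^2,\qquad\|w\|_\infty\le2\tau^2 .$$

For $|u|\le\alpha/2$, we have $\log\mathbb Ee^{u(\chi_i-1)}=-\alpha\log(1-u/\alpha)-u\le u^2/\alpha$. Chernoff's bound with exponent $\alpha/(16\tau^2)$ now gives

$$\mathbb P\big(|T_k(\eta;X)-\theta_k|>\eta_k/4\big)\le2e^{-\alpha/(128\tau^2)}\le2e^{-16n}.$$

If none of these $d$ events occurs, then

$$\theta\le T(\eta;X)_++\eta/4\le(1+a/2)\theta .$$

By Lemma A.1, the floor satisfies $\phi(\eta)/(2\tau)\le a\phi(\theta)/(2\tau)\le a\theta/2$. Thus $\theta\le\eta'\le(1+a/2)\theta$.

Initially $\theta\le\eta\le4^n\theta$, so after $2n$ successful steps we may take $a=2+2^{-2n}4^n=3$. A union bound over the step at which the first failure occurs completes the proof. ∎

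**Theorem A.7 (Attainment on the Entire Window).** *There are absolute constants $c,C>0$ with the following property. Suppose that the $K_k$ commute, $\mathcal W_\tau\ne\emptyset$, and $\tau\log d\le c$. Then Algorithm 2 with pilot (b) is unbiased for every $\theta\in\Theta$ and satisfies (5). If $\tau\log M\le c$, the same holds with pilot (a).*

*Proof.* Each weight vector is independent of the fold to which it is applied. Since $q$ is bounded, $\hat\theta$ has finite variance, and (6) shows that it is unbiased.

Fix $\theta\in\mathcal W_\tau$ and $b\in\mathbb R^d$. Define $f$, $g$, and $r$ as in Lemma A.4 with $\eta=\eta^{\rm I}$. We first show that

$$\mathbb E\|f-g\|^2\le C\tau^2\|g\|^2.\tag{12}$$

For $c$ small enough, Lemma A.5 and the hypothesis give $\mathbb E\kappa(\bar\theta)^{16}\le2^n$ and $d\le2^n$. Let $\mathcal G$ be the event that step 3 of Algorithm 1 ends with $\theta\le\eta\le3\theta$.

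On $\mathcal G$, the clipping box in step 4 contains $\theta$, so clipping cannot increase the error of any coordinate. Since $U^3$ is a fresh fold of shape $1/16$, (6) and Lemma A.1 give

$$\mathbb E\big[(\eta^{\rm I}_k-\theta_k)^2\mid\eta\big]\le8\phi_k(\eta)^2\le72\tau^2\theta_k^2 .$$

Each $r_i$ is a fixed convex combination of the ratios $\eta_k^{\rm I}/\theta_k$. Hence $\mathbb E[(r_i-1)^2;\mathcal G]\le72\tau^2$, and $1/3\le r_i\le3$ on $\mathcal G$. The first bound in (8) gives

$$\mathbb E\big[\|f-g\|^2;\mathcal G\big]\le36^2\sum_ig_i^2\,\mathbb E[(r_i-1)^2;\mathcal G]\le C\tau^2\|g\|^2 .$$

This step averages over coordinates with the deterministic weights $g_i^2$, which is why no factor involving $d$ appears.

Now consider the complement of $\mathcal G$. Each update in step 3 multiplies each coordinate by a number in $[1/4,1]$, and step 4 multiplies it by a number in $[1/3,1]$. So we always have

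$$\frac{\max_ir_i}{\min_ir_i}\le3\cdot16^n\kappa(\bar\theta)^2 .$$

We split according to whether $\kappa(\bar\theta)>2^n$. The second bound in (8) and Lemma A.6 give

$$\mathbb E\big[\|f-g\|^2;\mathcal G^c\big]\le9\cdot2^{8n}\Big(2^{-12n}\,\mathbb E\kappa(\bar\theta)^{16}+2^{4n}\cdot4nde^{-16n}\Big)\|g\|^2\le45\cdot2^{-3n}\|g\|^2 .$$

Since $2^{-3n}\le C\tau^2$, this proves (12).

Finally, let $\xi^{\rm I}=X^{\rm I}/s-\mathbf 1$ and $\xi^{\rm II}=X^{\rm II}/s-\mathbf 1$. Their entries are independent, with mean zero and variance $4$. With $f'=q(\eta^{\rm II})s$, we have $b^{\mathsf T}(\hat\theta-\theta)=G+\frac12(R+R')$, where

$$G=\tfrac12\langle g,\xi^{\rm I}+\xi^{\rm II}\rangle,\qquad R=\langle f-g,\xi^{\rm II}\rangle,\qquad R'=\langle f'-g,\xi^{\rm I}\rangle .$$

By (6), $\mathbb EG^2=2\|g\|^2=b^{\mathsf T}\mathcal I(\theta)^{-1}b$. Conditioning on $(X^{\rm I},\eta^{\rm I})$ gives

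$$\mathbb E[GR]=2\,\mathbb E\langle f-g,g\rangle=0,\qquad\mathbb ER^2=4\,\mathbb E\|f-g\|^2,$$

and the same holds for $R'$ by symmetry. Therefore

$$0\le\operatorname{Var}(b^{\mathsf T}\hat\theta)-b^{\mathsf T}\mathcal I(\theta)^{-1}b=\tfrac14\mathbb E(R+R')^2\le4\,\mathbb E\|f-g\|^2 .$$

Since $b$ is arbitrary, (12) gives (5). ∎

The last theorem gives the two lower bounds. Both allow randomized estimators.

**Theorem A.8 (Optimality).** *Let $\tau\le c$.*

1. *(i) There is a two-parameter model with $K_1=I$ in which every unbiased estimator $\check\theta$ satisfies $\operatorname{Var}_\theta(\check\theta_1)\ge(1+c\tau^2)\phi_1(\theta)^2$ at some $\theta\in\mathcal W_\tau$.*
2. *(ii) In any model (1), let $\theta\in\Theta\setminus\mathcal W_\tau$. Every estimator has a coordinate whose NRMSE is at least $(1-7\tau^{2/3})\tau$ at some $\eta$ with $\|\eta/\theta-\mathbf 1\|_\infty\le\tau^{2/3}$.*

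*Proof.* For (i), let $K_2$ have the eigenvalues $0,1,2$, each with multiplicity $N=\lceil C/\tau^2\rceil$. For $C$ large, both $\theta=(1,1)$ and $\theta'=(1,1+N^{-1/2})$ lie in $\mathcal W_\tau$. Let $\bar X_0,\bar X_1,\bar X_2$ be the mean squares of the three groups. Solving (4) gives

$$T_1((1,u);\tilde Z^2)=\bar X_0+\beta(u)(\bar X_0-2\bar X_1+\bar X_2),\qquad\beta(u)=\frac{-1}{1+4(1+u)^2+(1+2u)^2}.$$

Under $\theta$, the contrast in parentheses has mean zero, variance of order $1/N$, and fourth moment $O(N^{-2})$. By Hölder's inequality, its mean absolute value is at least $cN^{-1/2}$. Since $\beta'(1)\ne0$, it follows that

$$\mathbb E_\theta\big|T_1(\theta;\tilde Z^2)-T_1(\theta';\tilde Z^2)\big|\ge c/N.\tag{13}$$

Suppose that the variance of $\check\theta_1$ is at most $(1+\epsilon)\phi_1^2$ at both points. The vector $T(\eta;\tilde Z^2)-\eta$ equals $\mathcal I(\eta)^{-1}$ times the score at $\eta$. Differentiating the unbiasedness identity therefore gives, for $\eta\in\{\theta,\theta'\}$,

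$$\mathbb E_\eta\big(\check\theta_1-T_1(\eta;\tilde Z^2)\big)^2=\operatorname{Var}_\eta(\check\theta_1)-\phi_1(\eta)^2\le C\epsilon/N .$$

The two densities satisfy

$$\int p_\theta^2/p_{\theta'}=\prod_i\big[1-(1-s_i(\theta)/s_i(\theta'))^2\big]^{-1/2}\le C.$$

By the triangle and Cauchy–Schwarz inequalities, the left side of (13) is thus at most $C\sqrt{\epsilon/N}$. Hence $\epsilon\ge c/N\ge c\tau^2$.

For (ii), choose $k$ for which $V=V_k(\theta)$ is largest, so that $V>\tau^2$. Let

$$v=\theta_k\,\mathcal I(\theta)^{-1}e_k/\phi_k(\theta)^2 .$$

Then $v_k=\theta_k$ and $v^{\mathsf T}\mathcal I(\theta)v=1/V$. Also $|v_j|/\theta_j\le\sqrt{V_j/V}\le1$ for all $j$.

Put $h=\tau^{2/3}$ and consider $\eta=\theta+tv$ for $|t|\le h$. Since $\Sigma_\eta\succeq(1-h)\Sigma_\theta$, the Fisher information $i(t)$ of this family is at most $(1-h)^{-2}/V$. The van Trees inequality [17] states that, for a smooth prior density $\varpi$ on $[-h,h]$ vanishing at the endpoints, every estimator of $t$ has average squared error at least $(\int i\varpi+\int\varpi'^2/\varpi)^{-1}$.

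We apply it to the estimator $\check\theta_k/\theta_k-1$ with $\varpi(t)=h^{-1}\cos^2(\pi t/(2h))$, for which $\int\varpi'^2/\varpi=\pi^2/h^2$. Since $\eta_k\le(1+h)\theta_k$, the NRMSE of $\check\theta_k$ at some point of the segment is at least

$$\frac{1-h}{1+h}\left(\frac1V+\frac{\pi^2}{h^2}\right)^{-1/2}\ge\frac{(1-2h)\,\tau}{\sqrt{1+\pi^2h}}\ge(1-7h)\tau .\qquad∎$$
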